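\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sfd}{\mathsf{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\title{A One-Step Correction of the Pseudo Log-Likelihood Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The pseudo log-likelihood used in generalized linear bandits, online influence maximization and causal bandits need not have a maximum. \citet{feng2024correction} showed that the link function can be changed so that a maximum always exists, while the model and the regularity assumptions are preserved. We give a short proof of their theorem. Instead of cutting off and replacing each tail of the link, we put a smooth floor under its derivative. The new link is given by one formula, and the chain rule shows that it satisfies the assumptions with the same constants. The maximum then exists by compactness, for every data set.
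\end{abstract}

\section{Problem Description}
\label{sec.problem}

A feature vector $\bX\in[0,1]^d$ and an outcome $Y\in[0,1]$ are related by $\mathbb{E}[Y\mid\bX]=\mu(\bX^\intercal\btheta^*)$. The parameter $\btheta^*\in\R^d$ is unknown, and the link $\mu:\R\to\R$ is known, nondecreasing and twice differentiable. Given observations $(\bx_1,y_1),\ldots,(\bx_t,y_t)$ and a continuous function $f:\R\to\R$, write\footnote{For $z<0$, \citet{feng2024correction} print the integral as $-\int_{-z}^0$. We read it as $-\int_z^0$, since their proofs use $m_f'=f$.}
\[
m_f(z)=\int_0^z f(s)\,\sfd s,
\qquad
H_f(\btheta)=\sum_{i=1}^t\left(y_i\bx_i^\intercal\btheta-m_f(\bx_i^\intercal\btheta)\right).
\]
The algorithms in \citep{li2017provably,zhang2021online,xiong2022combinatorial,feng2023combinatorial} estimate $\btheta^*$ by a maximizer of the pseudo log-likelihood $H_\mu$, or equivalently by a zero of its gradient.

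\citet{feng2024correction} pointed out that this estimate may not exist. Their main theorem replaces $\mu$ by an increasing link $h$ that agrees with $\mu$ at every possible value of $\bX^\intercal\btheta^*$, satisfies the same regularity assumptions, and makes $H_h$ attain its maximum. For each bounded tail of $\mu$, their proof derives a bound on $\btheta^*$, finds a distant point where $\mu''$ has a suitable sign, and attaches a logarithm that matches $\mu$ there to second order. It then studies the Hessian of $H_h$ and the limits of $H_h$ in each coordinate. The only other proof we know of, in the appendix of \citep{feng2023skeleton}, follows the same approach.

We keep their idea of changing the link, away from the values used by the model, so that its range becomes $\R$. The simplification is to define the change in terms of the \emph{value of $\mu'$}, so that we never have to locate the tails. This removes the bounds on $\btheta^*$, the search for cut points, the two logarithms, and the distinction between bounded and unbounded tails. Our two tools are classical. The smooth floor is the function of \citet{huber1964robust}, rescaled and shifted. The last step is the usual coercivity argument for the existence of a maximum likelihood estimate; see \citet{wedderburn1976existence}, and \citet{correia2019verifying} for a recent account and the history. The proof in Section~\ref{sec.solution} uses no result from any of these papers.

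\section{Counter-Examples}
\label{sec.examples}

Three small examples explain the form of the proof, although it does not depend on them.

First, some correction is needed, as \citet{feng2024correction} showed with similar examples. Take $\mu(z)=1/(1+e^{-z})$, $d=t=1$ and $x_1=y_1=1$. Then $H_\mu'=1-\mu>0$ everywhere, so $H_\mu$ has no maximum.

Second, a hard floor on the slope does not suffice. For the same $\mu$ and $0<a<1/4$, replacing $\mu'$ by $\max\{\mu',a\}$ continues $\mu$ along two tangent lines. Since $\mu''\neq0$ at both junctions, the resulting link is not twice differentiable. We will therefore round off the corner of the floor.

Third, existence cannot be checked one coordinate at a time. The function $G(u,v)=u-v-(u+v)^2$ is concave and tends to $-\infty$ at both ends of every line parallel to an axis, yet $G(s,-s)=2s$ is unbounded above. The proof of Lemma~3 in \citep{feng2024correction} infers a maximum from concavity and such coordinatewise limits, so it needs a further argument. Its conclusion is correct, and follows from Lemma~\ref{lemma.max} below.

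\section{The Solution}
\label{sec.solution}

We use the two assumptions of \citet{li2017provably} in the form adopted by \citet{feng2024correction}. Let
\[
K=\left\{\bx^\intercal\btheta:\ \bx\in[0,1]^d,\ \|\btheta-\btheta^*\|\leq1\right\}.
\]
In particular, $K$ contains the whole range of $\bx^\intercal\btheta^*$ over $\bx\in[0,1]^d$.\footnote{In \citep{li2017provably}, $\bx$ ranges over the unit ball instead of the cube. Our proof applies to that version unchanged.}

\begin{assumption}
\label{asm.1}
The number $\kappa=\inf_{z\in K}\mu'(z)$ is positive.
\end{assumption}

\begin{assumption}
\label{asm.2}
The link is twice differentiable, with $\mu'\leq L_\mu$ and $\mu''\leq M_\mu$ on $\R$.
\end{assumption}

Note that $\kappa\leq L_\mu$. Also $M_\mu\geq0$, since otherwise $\mu'$ would eventually be negative. We define the new link by
\begin{equation}
\label{eq.h}
h(z)=\mu(0)+\int_0^z\psi(\mu'(s))\,\sfd s,
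\qquad\text{where}\qquad
\psi(u)=\begin{cases}
u & u\geq\kappa,\\[2pt]
\dfrac{u^2+\kappa^2}{2\kappa} & u<\kappa.
\end{cases}
\end{equation}
Thus slopes of at least $\kappa$ are kept, and smaller slopes are raised. The definition involves only $\mu$ and $\kappa$.\footnote{The algorithms of \citet{li2017provably} and \citet{feng2023combinatorial} already use $\kappa$. If only a lower bound $0<\kappa_0\leq\kappa$ is known, it can replace $\kappa$ in \eqref{eq.h}. The only change in the conclusions is that $h'\geq\kappa/2$ becomes $h'\geq\kappa_0/2$.}

\begin{lemma}
\label{lemma.link}
The function $h$ is twice differentiable, with $\kappa/2\leq h'\leq L_\mu$ and $h''\leq M_\mu$ on $\R$. On $K$, we have $h=\mu$ and $h'=\mu'$.
\end{lemma}

\begin{proof}
Both pieces of $\psi$ have value $\kappa$ and slope $1$ at $u=\kappa$, so $\psi$ is differentiable, with $\psi'(u)=\min\{u/\kappa,1\}$. The fundamental theorem of calculus and the chain rule give
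\[
h'=\psi(\mu'),\qquad h''=\min\{\mu'/\kappa,1\}\,\mu''.
\]
Since $\mu'$ takes values in $[0,L_\mu]$, where $\psi$ increases from $\kappa/2$ to $L_\mu$, the bounds on $h'$ follow. Moreover, $h''$ lies between $0$ and $\mu''$, so $h''\leq M_\mu$.\footnote{This also gives $|h''|\leq|\mu''|$, so Assumption~\ref{asm.2} is preserved if it is read as $|\mu''|\leq M_\mu$.}

Now let $z=\bx^\intercal\btheta\in K$. Scaling $\bx$ by factors in $[0,1]$ shows that the segment from $0$ to $z$ lies in $K$. On this segment $\mu'\geq\kappa$, and hence $h'=\mu'$. As $h(0)=\mu(0)$, we get $h(z)=\mu(z)$.
\end{proof}

Next we maximize over the vector of linear predictors rather than over $\btheta$. In this way no rank condition on the features is needed.

\begin{lemma}
\label{lemma.max}
If $f$ is continuous and $f(z)\to\pm\infty$ as $z\to\pm\infty$, then $H_f$ attains its maximum on $\R^d$.
\end{lemma}

\begin{proof}
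Let $\ell_i(z)=y_iz-m_f(z)$. Its derivative $y_i-f(z)$ is at most $-1$ far to the right and at least $1$ far to the left. Hence there is a constant $C$ with $\ell_i(z)\leq C-|z|$ for all $z\in\R$ and $i\leq t$, and so
\[
F(\bz):=\sum_{i=1}^t\ell_i(z_i)\leq tC-\|\bz\|_1\qquad\text{for all }\bz\in\R^t.
\]
The values of $H_f$ are exactly the values of $F$ on the linear subspace $V=\{(\bx_1^\intercal\btheta,\ldots,\bx_t^\intercal\btheta):\btheta\in\R^d\}$. The set $\{\bz\in V:F(\bz)\geq F(\mathbf{0})\}$ is nonempty, closed and bounded. The continuous function $F$ has a maximum on this set, and that is its maximum on $V$.
\end{proof}

The two lemmas give the theorem of \citet{feng2024correction}.

\begin{theorem}[Main Theorem]
\label{thm.main}
Let $\mu$ be nondecreasing and satisfy Assumptions~\ref{asm.1} and~\ref{asm.2}. The link $h$ in \eqref{eq.h} has the following properties.
\begin{enumerate}
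\item[(a)] It is strictly increasing and twice differentiable, and $h(z)\to\pm\infty$ as $z\to\pm\infty$.
\item[(b)] It defines the same model: $h(\bx^\intercal\btheta^*)=\mu(\bx^\intercal\btheta^*)$ for all $\bx\in[0,1]^d$.
\item[(c)] It satisfies Assumptions~\ref{asm.1} and~\ref{asm.2} with the same $\kappa$, $L_\mu$ and $M_\mu$.
\item[(d)] For every data set, $H_h$ has a maximizer $\hat{\btheta}_t\in\R^d$, and $\sum_{i=1}^t\bigl(y_i-h(\bx_i^\intercal\hat{\btheta}_t)\bigr)\bx_i=\mathbf{0}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lemma.link} gives (a), (b) and (c), where monotonicity and the limits come from $h'\geq\kappa/2$. Lemma~\ref{lemma.max} then gives a maximizer, and the equation in (d) says that $\nabla H_h$ vanishes there.
\end{proof}

This completes the proof. \citet{feng2024correction} state their theorem for their own logarithmic link, so for completeness we check that link as well.

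\begin{remark}[The logarithmic link]
Their link $\tilde h$ equals $\mu$ except that each bounded tail is cut at a point $c$. On the right, $c\geq\sup K$ and $\mu''(c)<0$; on the left, $c\leq\inf K$ and $\mu''(c)>0$.\footnote{If $\mu$ is strictly increasing, such points exist arbitrarily far out, because a convex right tail or a concave left tail would be unbounded. If $\mu$ is constant on a tail, their cut point may not exist, while \eqref{eq.h} still applies.} In both cases $\mu'(c)>0$, since a zero of $\mu'\geq0$ is also a zero of $\mu''$. Beyond $c$, put $w(z)=1-(z-c)\mu''(c)/\mu'(c)$. The new tail and its derivatives are\footnote{The formula printed for the left tail in \citep{feng2024correction} has sign errors and takes the logarithm of a negative number. We use the function whose derivatives are displayed in the proof of their Lemma~2.}
\[
\tilde h=\mu(c)-\frac{\mu'(c)^2}{\mu''(c)}\ln w,
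\qquad
\tilde h'=\frac{\mu'(c)}{w},
\qquad
\tilde h''=\frac{\mu''(c)}{w^2}.
\]
Since $w(c)=1$, the pieces match to second order. Thus $\tilde h$ is twice differentiable, with $\tilde h=\mu$ and $\tilde h'=\mu'$ on $K$. Since $w\geq1$ on the tail, we have $0<\tilde h'\leq L_\mu$ and $\tilde h''\leq M_\mu$ there. Since $w\to\infty$ along the tail, $\tilde h(z)\to\pm\infty$ as $z\to\pm\infty$, and Lemma~\ref{lemma.max} applies. Therefore Theorem~\ref{thm.main} also holds for $\tilde h$, except that $\tilde h$ is strictly increasing only when $\mu$ is so on the uncut part, and is nondecreasing otherwise.
\end{remark}

\section{Conclusion}

A smooth floor under $\mu'$ is enough to make the maximum pseudo log-likelihood estimate exist, without changing the model or the constants $\kappa$, $L_\mu$ and $M_\mu$. The verification takes one use of the chain rule and one use of compactness. The resulting link also has slope at least $\kappa/2$ on all of $\R$, which a link with a logarithmic tail does not.

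\end{document}
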